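\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dl}[2]{D\!\left(#1 \,\|\, #2\right)}

\title{When Is Every Optimal Predictor a Bayes Mixture?\\
Regret Frontiers, Kraft Constants, and the Radon--Nikod\'ym Property}
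\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes mixtures over a countable family of sources are Pareto-optimal for
log-loss regret, and Hutter asked when nothing else is. The frontier theorem of
Ozelim, Uthamacumaran and Zenil answers this for total regret on mutually
singular sources and leaves infinite overlapping families open. We remove the
singularity assumption. For every countable family we describe the achievable
regret profiles and the Pareto-optimal predictors. Our main result is that
mixtures exhaust the optimal predictors, and still do so after any one source is
added, exactly when the closed convex hull of the family has the
Radon--Nikod\'ym property and all its extreme points are members. For
identifiable families the clause about an added source can be dropped. When the
Radon--Nikod\'ym property fails, no countable enlargement of the family helps.
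In particular, some predictor with finite regret on every computable source is
Pareto-optimal on that class and is not a mixture of lower-semicomputable
semimeasures. We also extend the Kraft law to overlapping families, show that
any finite Kraft constant makes the mixtures complete, and determine the priors
that attain the constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard defence of Bayesian prediction has two halves. The first is a
theorem: a Bayes mixture cannot be improved on one member of its family without
being made worse on another~\cite{hutter}. The second is the converse, that
every predictor which cannot be so improved is a Bayes mixture. Call the
converse~(B). Where it holds, the choice of an optimal predictor reduces to the
choice of a prior. Hutter asked for conditions under which it
does~\cite[\S5.2]{hutter}.

\paragraph{What is known.}
For finite families, (B) is a form of Wald's complete-class
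theorem~\cite{wald}. The frontier theorem of Ozelim, Uthamacumaran and
Zenil~\cite[Thm.~2.7]{ouz} proves it, for total log-loss regret, on countable
families of pairwise singular sources. On such a family the achievable profiles
are those with $\sum_k2^{-r_k}\le1$, and the mixtures are the predictors that
reach equality. The same paper treats finite overlapping families. For infinite
ones it shows that the Kraft sum can exceed one, and it lists the achievable
region and the maximising priors as open~\cite[\S11]{ouz}. This leaves out the
family behind Solomonoff induction, the computable measures.

Other results weaken the conclusion of~(B). Limits of Bayes rules are
essentially complete in multinomial submodels~\cite{komaki}, generalised Bayes
rules are complete for Gaussian predictive densities~\cite{bgx}, and mixtures
match the best asymptotic average loss on any family~\cite{ryabko17}. Ryabko's
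negative result~\cite{ryabko16} needs an uncountable family and data from
outside it. Here the family is countable, it contains the source, and regrets
are compared exactly.

\paragraph{The hull as a lens.}
Every optimal predictor turns out to be a limit of mixtures in total variation.
So (B) depends on what such limits add. They can add a missing extreme point,
as when parameters converge to a value outside the family. They can also add
infinitely fine structure that no countable list of components reproduces. We
show that these are the only two possibilities, and that the second is the
failure of the Radon--Nikod\'ym property.

\paragraph{Contributions.}
The results hold for countable families with arbitrary overlaps. Items (ii) and
(iii) are the main ones.
\begin{enumerate}
\item[(i)] \emph{Frontier} (Section~\ref{sec:frontier}). We give the achievable
region, the Pareto-optimal predictors, and the exact amount by which any other
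predictor can be improved on all members at once.
\item[(ii)] \emph{Obstruction} (Section~\ref{sec:obstruction}). If the closed
convex hull lacks the Radon--Nikod\'ym property, (B) fails on the family and on
every countable family containing it. This applies to the computable measures.
\item[(iii)] \emph{Completeness} (Section~\ref{sec:complete}). We give
necessary and sufficient conditions for (B) to survive the addition of sources,
and for it to survive both addition and deletion. The first condition is
necessary and sufficient for (B) itself on identifiable families.
\item[(iv)] \emph{Kraft law} (Section~\ref{sec:kraft}). We express the best
Kraft constant as a minimax value, bound it by pairwise affinities, and
determine the maximising priors. Finiteness of the constant already implies~(B);
singularity is the case where it equals one.
\end{enumerate}

\paragraph{How to read this paper.}
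The body states the results and the appendices prove them. Imported theorems
are labelled Facts. Appendix~\ref{app:provenance} separates what is new from
what is adapted.

\paragraph{What is claimed and what is not.}
The loss is logarithmic and regret is summed over the whole sequence. Predictors
need not be computable. A failure of (B) does not make any mixture suboptimal.
It means that some optimal trade-offs between sources correspond to no prior.

\section{Background and the hull of a family}
\label{sec:background}

\subsection{Predictors, regret and mixtures}

Let $\Omega=\Ac^\infty$, where $\Ac$ is a finite alphabet containing $0$ and
$1$, and let $\Gamma_x$ be the cylinder of a string $x$. A \emph{source} is a
Borel probability measure on $\Omega$. All logarithms are binary. A
\emph{predictor} $q$ gives a subprobability vector for the next symbol after
each string, and $q(x)$ is the product of these conditionals along $x$. Its
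\emph{regret} on a source $\mu$ is the increasing limit
\[
R(q;\mu):=\lim_{n\to\infty}\E_\mu\log\frac{\mu(X_{1:n})}{q(X_{1:n})} .
\]

\begin{fact}[{Measure part; \cite[Lem.~B.1]{ouz}}]
\label{fact:measure}
The limits $\bar q(\Gamma_x):=\lim_n\sum_{y\in\Ac^n}q(xy)$ define a measure of
mass at most one, and $R(q;\mu)=\dl{\mu}{\bar q}$ for every source $\mu$.
\end{fact}

Here $\dl{\mu}{\nu}=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and is infinite
otherwise. Every subprobability measure is a measure part, and if $\bar q$ has
mass one then $q$ and $\bar q$ agree on all strings. We therefore identify
predictors with subprobability measures.

Fix a nonempty countable family $\Fam=(\mu_k)_{k\in J}$ of distinct sources. For
summable weights put $\xi_w:=\sum_kw_k\mu_k$. A \emph{prior} is a probability
vector $\lambda$ on $J$, and $\xi_\lambda$ is its \emph{Bayes mixture}. Fix one
mixture $\sigma$ with all weights positive, put $f_k:=d\mu_k/d\sigma$, and
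identify measures $\ll\sigma$ with elements of the separable space
$L^1(\sigma)$. The symbol $\|\cdot\|$ denotes the total variation norm of a
signed measure, so that sources have norm one, and also the $\ell^1$ norm of a
weight vector.

Write $\Bc$ for the set of Bayes mixtures and $\Bc_0$ for those with finitely
supported priors. The \emph{hull} $\Kc$ is their common norm closure in
$L^1(\sigma)$. For $J'\subseteq J$, notation such as $\Kc(J')$ refers to the
subfamily indexed by $J'$, and $\Kc(\emptyset)=\emptyset$.

\begin{definition}[Optimality and completeness]
A profile $r\in[0,\infty]^J$ is \emph{achievable} if some $q$ has
$R(q;\mu_k)\le r_k$ for all $k$. A predictor is \emph{Pareto-optimal} if no
predictor has regret at most as large on every member and smaller on one. The
set of such predictors is $\Pc$. The family is \emph{complete} if
$\Pc\subseteq\Bc$, which is statement~(B). It is \emph{stably complete} if
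$\Fam\cup\Fam'$ is complete for every finite set $\Fam'$ of sources. It is
\emph{identifiable} if distinct priors have distinct mixtures.
\end{definition}

\subsection{Three imported results}

The \emph{Kraft sum} of $q$ and the \emph{Kraft constant} of $\Fam$ are
\[
Z(q):=\sum_k2^{-R(q;\mu_k)},\qquad C:=\sup_qZ(q)\in[1,\infty].
\]
If $\kappa\sim\lambda$ and $X\sim\mu_\kappa$, let
$I(\lambda):=\sum_k\lambda_k\dl{\mu_k}{\xi_\lambda}$ be the mutual information
of $\kappa$ and $X$, and let $H(\lambda)$ be the \emph{conditional} entropy of
$\kappa$ given $X$. Throughout, $0\cdot\infty=0$.

\begin{fact}[{Finite families; \cite[Prop.~B.4 and its proof]{ouz}}]
\label{fact:finite}
Let $J$ be finite. A finite profile $r$ is achievable iff
$\sum_k\lambda_kr_k\ge I(\lambda)$ for every prior $\lambda$. The function $H$
is continuous, and $\log C=\max_\lambda H(\lambda)$.
\end{fact}

\begin{fact}[Information projection; \cite{csiszar,topsoe}]
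\label{fact:projection}
Let $\mathcal C$ be a convex set of probability measures and $q$ a probability
measure with $d:=\inf_{p\in\mathcal C}\dl pq<\infty$. Some probability measure
$q^*$ satisfies $\dl pq\ge\dl p{q^*}+d$ for all $p\in\mathcal C$.
\end{fact}

\noindent Normalising $q$ extends this to subprobability measures.

\begin{definition}[Radon--Nikod\'ym property]
A closed bounded convex subset of a Banach space has the \emph{Radon--Nikod\'ym
property} (RNP) if every martingale $(M_n)_{n\ge1}$ with values in it converges
in norm almost surely.
\end{definition}

\noindent This is one of several equivalent definitions~\cite[Ch.~2]{bourgin}.
It passes to closed convex subsets.

\begin{fact}[{Edgar's theorem; \cite{edgar}, \cite[Ch.~6]{bourgin}}]
\label{fact:edgar}
If a separable closed bounded convex set has the RNP, each of its points is the
barycentre of a probability measure concentrated on its extreme points. In
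particular, if the set is nonempty it has an extreme point.
\end{fact}

\section{The frontier of an arbitrary family}
\label{sec:frontier}

Which profiles are achievable when the sources overlap, and which are optimal?
The second question is answered by the \emph{gap}
\[
\Delta(q):=\inf_{p\in\Bc_0}\dl pq .
\]

\begin{theorem}[Region and frontier; after \cite{wald,topsoe}]
\label{thm:frontier}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] \textup{(Region.)} A profile $r\in[0,\infty]^J$ is
achievable iff $\sum_k\lambda_kr_k\ge I(\lambda)$ for every finitely supported
prior $\lambda$.
\item[\textup{(ii)}] \textup{(Uniform improvement.)} Suppose $q$ has finite
regret on some member. Then $\Delta(q)$ is finite and is the largest $t$ for
which some $q'$ satisfies $R(q';\mu_k)+t\le R(q;\mu_k)$ for all $k$. A
Pareto-optimal $q'$ attains it.
\item[\textup{(iii)}] \textup{(Frontier.)} $q\in\Pc$ iff $\Delta(q)=0$. Hence
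$\Bc\subseteq\Pc\subseteq\Kc$, and a Pareto-optimal predictor remains so on
every larger family.
\end{enumerate}
\end{theorem}

\noindent(Proof: Appendix~\ref{app:frontier}.)

\paragraph{In words.} The optimal predictors are the limits of mixtures in
relative entropy. Any other predictor wastes a fixed positive number of bits on
all members simultaneously.

On rich families this frontier is very large. Say that $\Fam$ is \emph{closed
under conditioning} if $\mu\in\Fam$ and $\mu(\Gamma_x)>0$ imply
$\mu(\cdot\mid\Gamma_x)\in\Fam$. The computable measures have this property.

\begin{corollary}[Families closed under conditioning]
\label{cor:conditioning}
On such a family, a predictor with finite regret on every member is
Pareto-optimal iff it is a probability measure absolutely continuous with
respect to $\sigma$.
\end{corollary}

\noindent(Proof: Appendix~\ref{app:frontier}.)

\section{What Bayes mixtures cannot reach}
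\label{sec:obstruction}

By Theorem~\ref{thm:frontier}, a family is complete iff $\Delta$ vanishes only
on $\Bc$. When this fails, one might hope to repair it by adding sources. The
next theorem identifies a failure that cannot be repaired.

\begin{theorem}[Obstruction]
\label{thm:obstruction}
Suppose $\Kc$ lacks the RNP, and let $(\gamma_i)$ be any countable collection of
predictors. Then some $q\in\Pc$ has finite regret on every member of $\Fam$ and
is not of the form $\sum_ia_i\gamma_i$ with $a_i\ge0$. Consequently no countable
family containing $\Fam$ is complete.
\end{theorem}

\noindent(Proof: Appendix~\ref{app:obstruction}.)

\paragraph{In words.} Without the RNP, some law in the hull can be split
repeatedly, inside the hull, into pieces whose limits carry mass singular to the
whole family. A Baire category argument shows that a countable list of
components cannot reproduce all reweightings of those pieces. Adding one
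suitably chosen mixture makes all the reweightings Pareto-optimal.

\begin{corollary}[Hutter's question on the computable measures]
\label{cor:computable}
A countable family is incomplete whenever it contains a non-atomic source
together with its conditionings on all cylinders of positive probability. In
particular, some predictor has finite regret on every computable measure, is
Pareto-optimal on that class, and is not a mixture of lower-semicomputable
semimeasures under any nonnegative real weights.
\end{corollary}

\noindent(Proof: Appendix~\ref{app:obstruction}.)

Computability plays little part. The corollary also covers the Markov chains of
all finite orders with rational transition probabilities and initial laws, since
the uniform source conditioned on $\Gamma_x$ is such a chain. The infinite
horizon does matter: every law on $\Ac^n$ is a mixture of marginals of
computable point masses.

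\section{When Bayes mixtures are complete}
\label{sec:complete}

\subsection{Adding sources}

\begin{theorem}[Completeness theorem]
\label{thm:complete}
The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\Fam$ is stably complete.
\item[\textup{(ii)}] $\Fam\cup\{\rho\}$ is complete for every source $\rho$.
\item[\textup{(iii)}] $\Bc$ is closed in total variation.
\item[\textup{(iv)}] $\Kc$ has the RNP, and every extreme point of $\Kc$ belongs
to $\Fam$.
\end{enumerate}
If $\Fam$ is identifiable, each is also equivalent to completeness of $\Fam$.
\end{theorem}

\noindent(Proof: Appendix~\ref{app:complete}.)

\paragraph{In words.} Mixtures miss an optimal predictor only if the hull has an
extreme point outside the family or has the obstruction of
Section~\ref{sec:obstruction}. If either occurs, they do miss one, after at most
one source is added. Relative entropy has disappeared from the criterion.

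\begin{remark}[The conditions are needed]
\label{rem:sharp}
Let $\mu_k=\theta_k\delta_{1^\infty}+(1-\theta_k)\delta_{0^\infty}$ for $k\ge1$.
The hull is a segment and has the RNP. For $\theta_k=\frac12+\frac1{2k}$, the
missing endpoint $\theta=\frac12$ has gap zero, so the family is incomplete. For
$\theta_k=1/k$, the only point of $\Kc\setminus\Bc$ has infinite regret on every
member. That family is complete but not stably complete, so identifiability
cannot be omitted from the last sentence of the theorem. Finally, the hull of
the uniform laws on cylinders consists of all probability densities with respect
to the uniform source. It has no extreme points, and the family is incomplete by
Corollary~\ref{cor:computable}. So neither half of (iv) implies the other.
\end{remark}

\begin{remark}[The theorem is special to measures]
In a general Banach space (iii) does not imply (iv). The unit ball of $c_0$
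lacks the RNP. Yet each of its points is the midpoint of a finitely supported
rational point of the ball and another point of the ball. By iteration, the ball
is the set of countable mixtures of a countable set.
\end{remark}

\subsection{Deleting sources}

Pairwise singularity is inherited by subfamilies, and so is the conclusion
of~\cite[Thm.~2.7]{ouz}. The exact condition for such inheritance involves the
\emph{core} of the family, in the sense of Knopp~\cite{knopp}:
\[
\Tc:=\bigcap_{F\subseteq J\text{ finite}}\Kc(J\setminus F).
\]

\begin{theorem}[Hereditary completeness]
\label{thm:hereditary}
The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] Every nonempty subfamily of $\Fam$ is stably complete.
\item[\textup{(ii)}] $\Tc=\emptyset$.
\item[\textup{(iii)}] For every source $\nu$ there are a Borel function
$\phi:\Omega\to[0,1]$ and $\eps>0$ with $\E_{\mu_k}\phi\le\E_\nu\phi-\eps$ for
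all but finitely many $k$.
\end{enumerate}
\end{theorem}

\noindent(Proof: Appendix~\ref{app:complete}.)

\paragraph{In words.} The members need not be distinguishable from each other
without error. What is required is that each fixed law can be tested, with some
positive margin, against all but finitely many of them.

\section{The Kraft law survives overlap}
\label{sec:kraft}

\paragraph{Setting.}
For $w\in[0,\infty)^J$, not necessarily summable, and $w_k>0$, put
\[
\ell_k(w):=\E_{\mu_k}\log\frac{\sum_jw_jf_j}{w_kf_k}\in[0,\infty].
\]
This is the expected log-loss of the posterior on the true index $k$, once the
whole sequence has been seen. It is unchanged by rescaling $w$. For a prior
$\lambda$,
\begin{equation}
\label{eq:mixture}
R(\xi_\lambda;\mu_k)=\log\frac1{\lambda_k}-\ell_k(\lambda)\quad(\lambda_k>0),
\qquad H(\lambda)=\sum_{k:\lambda_k>0}\lambda_k\ell_k(\lambda).
\end{equation}
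Let $B_{jk}:=\int\sqrt{f_jf_k}\,d\sigma$ be the Bhattacharyya affinities, and let
$\|B\|_{\mathrm{op}}\in[1,\infty]$ be the norm of this matrix on $\ell^2(J)$.

\begin{theorem}[Kraft law for countable families]
\label{thm:kraft}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] \textup{(Ledger.)} If $0<Z(q)<\infty$ and
$\lambda_k:=2^{-R(q;\mu_k)}/Z(q)$, then
$H(\lambda)=\log Z(q)+\dl{\xi_\lambda}q$.
\item[\textup{(ii)}] \textup{(Exact constant.)}
$\displaystyle\log C=\sup_\lambda H(\lambda)=\min_{w\in(0,\infty)^J}\sup_k\ell_k(w)$.
\item[\textup{(iii)}] \textup{(Pairwise bound.)}
$C\le\|B\|_{\mathrm{op}}\le\sup_j\sum_kB_{jk}$.
\item[\textup{(iv)}] \textup{(Completeness.)} If $C<\infty$, then
$\Tc=\emptyset$. Hence $\Pc=\Bc$ on every nonempty subfamily.
\end{enumerate}
\end{theorem}

\noindent(Proof: Appendix~\ref{app:kraft}.)

\paragraph{An unknown change point.}
Let $\theta\ne\theta'$ be laws on $\Ac$ with full support and affinity $\beta<1$.
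Under $\mu_k$ the symbols are independent, with law $\theta$ up to time $k$ and
$\theta'$ afterwards. All members are mutually absolutely continuous, so the
singular theory does not apply. But $B_{jk}=\beta^{|j-k|}$. Hence every
predictor has
\[
\sum_k2^{-R(q;\mu_k)}\le\frac{1+\beta}{1-\beta},
\]
and every Pareto-optimal predictor comes from a prior on the change point.

\paragraph{Which priors attain the constant?}
Call $\lambda$ \emph{maximising} if $H(\lambda)=\log C$. The \emph{overlap graph}
joins distinct $j,k\in J$ when $\mu_j$ and $\mu_k$ are not mutually singular.

\begin{theorem}[Maximising priors; for finite channels cf.\ \cite{nedic}]
\label{thm:maximisers}
Let $C<\infty$.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Equality.)} $Z(q)=C$ iff $q=\xi_\lambda$ for a
maximising prior. The maximising priors are the countable convex combinations of
maximising priors of those components $J'$ of the overlap graph that have
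$C(J')=C$.
\item[\textup{(ii)}] \textup{(Connected families.)} Suppose the graph is
connected, and let $w$ be any minimiser in Theorem~\ref{thm:kraft}(ii). A
maximising prior exists iff $w$ is summable and $\ell_k(w)=\log C$ for all $k$.
It is then unique and equals $w/\|w\|$.
\item[\textup{(iii)}] \textup{(Existence.)} If $J$ is infinite and
$C(J\setminus F)<C$ for some finite $F$, a maximising prior exists.
\end{enumerate}
\end{theorem}

\noindent(Proof: Appendix~\ref{app:kraft}.)

\paragraph{In words.} On a connected family a maximising prior makes all members
equally hard to identify. One exists whenever deleting finitely many members
lowers the constant.

Existence can fail. Take distinct sequences $z_1,z_2,\dots$ and
$\mu_k=\frac12(\delta_{z_k}+\delta_{z_{k+1}})$. With $q_k:=q(\{z_k\})$,
\[
Z(q)=\sum_k2\sqrt{q_kq_{k+1}}\le\sum_k(q_k+q_{k+1})\le2 .
\]
The uniform law on $z_1,\dots,z_n$ gives $2-2/n$, so $C=2$ and both inequalities
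in Theorem~\ref{thm:kraft}(iii) are equalities. Attaining $2$ would need
infinitely many equal masses with sum one.

On a pairwise singular family, $B$ is the identity and every $\ell_k$ vanishes.
So $C=1$ and every prior is maximising. The two theorems and~\eqref{eq:mixture}
then give the Kraft law, the exact attainment and the equality case
of~\cite[Thm.~2.7]{ouz}.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:summary} orders the conditions from strongest to weakest.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.4cm}p{6.8cm}p{2.3cm}}
\hline
\textbf{Condition} & \textbf{Relation to (B)} & \textbf{Result}\\
\hline
Pairwise singular ($C=1$) & sufficient & \cite[Thm.~2.7]{ouz}\\
$C<\infty$ & sufficient & Thm.~\ref{thm:kraft}\\
Empty core & equivalent to stable (B) on all subfamilies & Thm.~\ref{thm:hereditary}\\
RNP, extreme points in $\Fam$ & equivalent to stable (B), and to (B) itself for identifiable families & Thm.~\ref{thm:complete}\\
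RNP & necessary, even after countable enlargement & Thm.~\ref{thm:obstruction}\\
\hline
\end{tabular}
\caption{Conditions on a countable family. Each implies the next.}
\label{tab:summary}
\end{table}

\paragraph{Limitations.}
A non-identifiable family whose hull has the RNP and a missing extreme point may
or may not be complete (Remark~\ref{rem:sharp}). It is never stably complete, but
for its bare completeness we have only the criterion of
Theorem~\ref{thm:frontier}(iii), and no geometric one. The predictors of
Theorem~\ref{thm:obstruction} come from a category argument and are not
explicit. Other losses are not treated.

\paragraph{Conclusion.}
The correspondence between optimal predictors and priors extends well beyond
singular families, and it holds wherever a Kraft inequality holds with any
constant. It fails on the computable measures, and no larger countable class
restores it.

\appendix
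\bigskip
\noindent\textbf{Notation.}\par\smallskip
\noindent{\small
\begin{tabular}{@{}ll@{}}
$\sigma$, $f_k$ & reference mixture; density of $\mu_k$\\
$\Bc_0$, $\Bc$, $\Kc$, $\Tc$ & finite mixtures; all mixtures; hull; core\\
$\Pc$, $\Delta(q)$ & Pareto-optimal predictors; gap\\
$Z(q)$, $C$ & Kraft sum; Kraft constant\\
$\ell_k(w)$, $H(\lambda)$ & posterior log-loss; conditional entropy of the index\\
$a\wedge b$, $a\vee b$, $a^+$ & minimum, maximum and positive part\\
$w\one_F$ & the vector $w$ with coordinates outside $F$ set to zero
\end{tabular}}

\section{The frontier}
\label{app:frontier}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
For a finitely supported prior, $I(\lambda)$ is finite. Splitting the logarithm
at $\xi_\lambda$ gives Tops{\o}e's compensation identity~\cite{topsoe},
\begin{equation}
\label{eq:compensation}
\sum_k\lambda_kR(q;\mu_k)=I(\lambda)+\dl{\xi_\lambda}q .
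\end{equation}

(i) Necessity follows from~\eqref{eq:compensation}. For sufficiency, the
subprobability measures form a compact space under convergence on cylinders.
Each set $\{q:R(q;\mu_k)\le r_k\}$ is closed, because the regret is a supremum of
lower semicontinuous finite-horizon regrets. Indices with $r_k=\infty$ impose no
constraint, so Fact~\ref{fact:finite} shows that any finitely many of these sets
intersect. Hence all of them do.

(ii) and (iii). Suppose $R(q';\mu_k)+t\le R(q;\mu_k)$ for all $k$.
By~\eqref{eq:compensation},
\begin{equation}
\label{eq:compare}
\dl p{q'}+t\le\dl pq\qquad(p\in\Bc_0),
\end{equation}
and so $t\le\Delta(q)$.

Let $\Delta(q)=0$, and choose $p_n\in\Bc_0$ with $\dl{p_n}q\to0$. Since
$\dl{p_n}q\ge\log(1/\|q\|)$, the measure $q$ has mass one, and $p_n\to q$ in norm
by Pinsker's inequality. Thus $q\in\Kc$. If $q'$ has no larger regret on any
member, \eqref{eq:compare} with $t=0$ gives $p_n\to q'$ in the same way. So
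$q'=q$, and $q\in\Pc$.

If $q$ has finite regret on some member, then $\Delta(q)<\infty$. Apply
Fact~\ref{fact:projection} to $\Bc_0$. Taking $p=\mu_k$ gives
$R(q^*;\mu_k)+\Delta(q)\le R(q;\mu_k)$, and taking the infimum over $p$ gives
$\Delta(q^*)=0$. This proves (ii), and shows that such a $q$ is not
Pareto-optimal when $\Delta(q)>0$. A predictor with all regrets infinite is
improved by any member. Hence $\Pc=\{\Delta=0\}$.

If $p$ is the normalised truncation of $\xi_\lambda$ to a finite set $F$, then
$\dl p{\xi_\lambda}\le\log(1/\|\lambda\one_F\|)$. So $\Bc\subseteq\Pc$. Finally,
enlarging the family cannot increase $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conditioning}]
Necessity follows from $\Pc\subseteq\Kc$. Conversely, let $q=h\sigma$ have mass
one and finite regrets, and let $q'$ have no larger regret on any member. Write
$h'\sigma$ for the absolutely continuous part of $q'$. For every $\mu\in\Fam$ the
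function $\log(h'/h)$ is $\mu$-integrable, with mean $R(q;\mu)-R(q';\mu)\ge0$.
Applying this to the conditionings of $\mu$ shows that its $\mu$-integral over
every cylinder is nonnegative. So $h'\ge h$ almost everywhere for every member,
and hence for $\sigma$. As $q$ has mass one, $q'=q$.
\end{proof}

\section{The obstruction}
\label{app:obstruction}

The first lemma turns approximation in total variation into Pareto-optimality.
It is important that one mixture $s$ serves for all $z$ at once.

\begin{lemma}[An auxiliary mixture]
\label{lem:auxiliary}
For each $\nu\in\Kc$ there is $s\in\Bc$ with the following property. Let
$z\in\Kc$ satisfy $\nu/2\le z\le2\nu$, let $\rho\ge s/2$ be a source, and let
$0<\eps<1$. Then $q:=(1-\eps)z+\eps\rho$ is Pareto-optimal on
$\Fam\cup\{\rho\}$, with all regrets finite. If $\rho=s$, it is Pareto-optimal on
$\Fam$.
\end{lemma}

\begin{proof}
The set $S:=\{z\in\Kc:\nu/2\le z\le2\nu\}$ is nonempty and separable. Choose a
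sequence $(z_n)_{n\ge1}$ in $S$ that has every point of $S$ as a subsequential
limit. Choose $p_n\in\Bc_0$ with $\|p_n-z_n\|\le4^{-n}$, and put
\[
s:=\tfrac12\sigma+\sum_{n\ge1}2^{-n-1}p_n\in\Bc .
\]
For $q$ as in the statement, $q\ge c(\nu+s)$ with
$c:=\frac12\min\{\eps,1-\eps\}$. Its regrets are finite because
$q\ge c\sigma/2$ and $q\ge\eps\rho$.

For a signed measure $a\ll q$, let $\|a\|_q$ be the $L^2(q)$ norm of $da/dq$. If
$|a|\le Lq$, then $\|a\|_q^2\le L\|a\|$. Now $|p_n-z_n|\le2^{n+1}q/c$ and
$|z_n-z|\le2q/c$, so
\[
\|p_n-z\|_q\le\bigl(2^{1-n}/c\bigr)^{1/2}+\bigl(2\|z_n-z\|/c\bigr)^{1/2}.
\]
The right side tends to zero along a subsequence. The laws
$q_n:=(1-\eps)p_n+\eps\rho$ are finite mixtures over $\Fam\cup\{\rho\}$. By
Jensen's inequality,
\[
\dl{q_n}q\le\log\bigl(1+\|q_n-q\|_q^2\bigr)\longrightarrow0
\]
along that subsequence, and Theorem~\ref{thm:frontier}(iii) applies.

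If $\rho=s$, replace $\rho$ in $q_n$ by normalised truncations $s_n\in\Bc_0$ of
$s$ with $\|s_n-s\|\to0$. Eventually $s_n\le2s$, so $|s_n-s|\le q/c$ and
$\|s_n-s\|_q\to0$. The same bound now gives $\Delta(q)=0$ on $\Fam$.
\end{proof}

Let $\Theta$ be the compact metrisable space of all sources under convergence on
cylinders. For a Borel probability measure $\Pi$ on $\Theta$, write
\[
\nu:=\int m\,\Pi(dm),\qquad Q(dm,d\omega):=\Pi(dm)\,m(d\omega).
\]
The marginals of $Q$ are $\Pi$ and $\nu$.

\begin{lemma}[Reweightings escape every countable list]
\label{lem:baire}
Suppose $Q\not\ll\Pi\otimes\nu$. Let $s,\gamma_1,\gamma_2,\dots$ be finite
measures on $\Omega$. There is a Borel function $g:\Theta\to[1,2]$ such that
\[
q_g:=s+\int g(m)\,m\,\Pi(dm)
\]
is not of the form $\sum_ia_i\gamma_i$ with $a_i\ge0$.
\end{lemma}

\begin{proof}
Choose a Borel set $N\subseteq\Theta\times\Omega$ with $(\Pi\otimes\nu)(N)=0$ and
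$\alpha:=Q(N)>0$. Disintegrate $Q(dm,d\omega)=\nu(d\omega)\,\Pi_\omega(dm)$, and
let $N_\omega:=\{m:(m,\omega)\in N\}$. By Fubini's theorem, $\Pi(N_\omega)=0$ for
$\nu$-almost every $\omega$.

\emph{Category.} The set $G:=\{g\in L^1(\Pi):1\le g\le2\}$ is a complete metric
space, and $g\mapsto q_g$ is $1$-Lipschitz on it. Its subset
\[
G^\circ:=\Bigl\{g\in G:\int(2-g)\,d\Pi<\alpha/2\Bigr\}
\]
is open and nonempty. For each finite combination $u$ of the $\gamma_i$ with
nonnegative rational coefficients, the set
\[
G_u:=\{g\in G:q_g\ge u,\ \|q_g-u\|\le\alpha/2\}
\]
is closed. If the lemma were false, truncating each series and rounding its
coefficients down would show that these countably many sets cover $G$. By
Baire's theorem, some $G_u$ would then contain a ball of $G$ with centre
$g_0\in G^\circ$ and radius $r>0$. Fix a Borel version of $g_0$ with values in
$[1,2]$.

\emph{Perturbation.} Let $\mathcal E$ be a countable algebra generating the Borel
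sets of $\Theta$, and let $\mathcal E_r:=\{E\in\mathcal E:\Pi(E)<r\}$. For
$E\in\mathcal E_r$, the function $g_E:=g_0-(g_0-1)\one_E$ lies in the ball. So
$u\le q_{g_E}$, which means that
\[
q_{g_0}-u\ \ge\ q_{g_0}-q_{g_E}=h_E\,\nu,
\qquad h_E(\omega):=\int_E(g_0-1)\,d\Pi_\omega .
\]
Since $\mathcal E_r$ is countable, $q_{g_0}-u\ge h\nu$ with
$h:=\sup_{E\in\mathcal E_r}h_E$.

Fix $\omega$ with $\Pi(N_\omega)=0$. Sets of $\mathcal E$ approximate $N_\omega$
arbitrarily well in the finite measure $\Pi+\Pi_\omega$, and sufficiently good
approximations belong to $\mathcal E_r$. Hence
$h(\omega)\ge\int_{N_\omega}(g_0-1)\,d\Pi_\omega$. Integrating against $\nu$,
\[
\frac\alpha2\ \ge\ \|q_{g_0}-u\|\ \ge\ \int_N(g_0-1)\,dQ
\ \ge\ \alpha-\int(2-g_0)\,d\Pi\ >\ \frac\alpha2 ,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Let $(M_n,\Gc_n)$ be a $\Kc$-valued martingale that fails to converge in norm
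with positive probability. For each cylinder $\Gamma$, the bounded real
martingale $M_n(\Gamma)$ converges almost surely. The limits are finitely
additive on the cylinder algebra. By compactness of $\Omega$ they define a random
source $m$, with
\begin{equation}
\label{eq:closing}
\E[m(\Gamma)\mid\Gc_n]=M_n(\Gamma)\quad\text{for every cylinder }\Gamma .
\end{equation}
Let $\Pi$ be the law of $m$. Then $\nu=\E M_1\in\Kc$.

\emph{Lemma~\ref{lem:baire} applies.} Suppose $Q$ had a density $\psi$ with
respect to $\Pi\otimes\nu$. Comparing on the countably many cylinders gives
$m=\psi(m,\cdot)\,\nu$ almost surely, so $m\in L^1(\sigma)$. This space is
separable, and the distance from $m$ to a fixed measure is a countable supremum
of measurable functions. Hence $m$ is Bochner integrable, and
\eqref{eq:closing} says that $M_n=\E[m\mid\Gc_n]$. Such a martingale converges in
norm almost surely in every Banach space~\cite[Ch.~V]{diesteluhl}. This is a
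contradiction, so $Q\not\ll\Pi\otimes\nu$.

\emph{Reweightings stay in the hull.} For Borel $g:\Theta\to[1,2]$ put $Y:=g(m)$
and $Y_n:=\E[Y\mid\Gc_n]$. By~\eqref{eq:closing}, $\E[Y_nm]=\E[Y_nM_n]$. Dividing
by $\E Y=\E Y_n$ gives an average of points of the closed convex set $\Kc$, hence
a point of $\Kc$. Since $Y$ is measurable for the $\sigma$-algebra generated by
the $\Gc_n$,
\[
\|\E[Ym]-\E[Y_nm]\|\le\E|Y-Y_n|\longrightarrow0 .
\]
Thus $z_g:=\E[Ym]/\E Y$ lies in $\Kc$. Also $\nu/2\le z_g\le2\nu$.

\emph{Conclusion.} Take $s$ from Lemma~\ref{lem:auxiliary} for $\nu$, and then
$g$ from Lemma~\ref{lem:baire}. With $\eps:=1/(1+\E Y)$, the predictor
\[
q:=\eps\,q_g=(1-\eps)z_g+\eps s
\]
is Pareto-optimal on $\Fam$, has finite regrets, and is not a nonnegative
combination of the $\gamma_i$. If $(\gamma_i)$ lists a countable family
containing $\Fam$, then $q$ is Pareto-optimal on it by
Theorem~\ref{thm:frontier}(iii). So that family is incomplete.
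\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:computable}]
Let $\mu$ be the non-atomic source and $X\sim\mu$. Then
$M_n:=\mu(\cdot\mid\Gamma_{X_{1:n}})$ is a $\Kc$-valued martingale. It converges
to $\delta_X$ on cylinders, while $\|M_n-\delta_X\|=2$. So it has no norm limit,
and Theorem~\ref{thm:obstruction} applies.

For the computable measures, take $\mu$ uniform and let $(\gamma_i)$ list the
measure parts of the countably many lower-semicomputable semimeasures. By
dominated convergence in Fact~\ref{fact:measure}, the measure part of a mixture
of semimeasures is the same mixture of their measure parts.
\end{proof}

\section{Completeness}
\label{app:complete}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
That (i) implies (ii) is immediate.

\emph{(ii) implies (iii).} Let $\nu\in\Kc$ and take $s$ from
Lemma~\ref{lem:auxiliary}. Choose $\omega\in\Omega$ with $\sigma(\{\omega\})=0$,
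and put $\rho:=\frac12(s+\delta_\omega)$. By the lemma, $\frac12(\nu+\rho)$ is
Pareto-optimal on $\Fam\cup\{\rho\}$. So it equals $(1-t)\xi+t\rho$ for some
$\xi\in\Bc$ and $t\in[0,1]$. Evaluating at $\{\omega\}$ gives $t=\frac12$, and
therefore $\nu=\xi\in\Bc$.

\emph{(iii) implies (i).} A mixture over $\Fam\cup\{\rho_1,\dots,\rho_d\}$ has the
form $t_0\xi+\sum_{i\ge1}t_i\rho_i$, with $\xi\in\Bc$ and $t$ in a
finite-dimensional simplex. Given a norm-convergent sequence of such mixtures,
pass to a subsequence on which $t$ converges. If $t_0\to0$, the limit is a
mixture of the $\rho_i$. Otherwise the terms $\xi$ converge, to a point of $\Bc$
by (iii). So the mixtures over the enlarged family form a closed set, which
contains every Pareto-optimal predictor by Theorem~\ref{thm:frontier}(iii).

\emph{(iii) implies (iv).} We have just seen that $\Fam$ is complete, so $\Kc$
has the RNP by Theorem~\ref{thm:obstruction}. Write an extreme point of $\Kc=\Bc$
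as $\xi_\lambda$, and choose $k$ with $\lambda_k>0$. It is a convex combination
of $\mu_k$ and a point of $\Bc$, with positive weight on $\mu_k$. So it equals
$\mu_k$.

\emph{(iv) implies (iii).} By Fact~\ref{fact:edgar}, every point of $\Kc$ is the
barycentre of a probability measure on the countable set $\Fam$. Such a
barycentre is a Bayes mixture.

\emph{Identifiable families.} Stable completeness implies completeness.
Conversely, let $\Fam$ be complete and identifiable. The map $u\mapsto\xi_u$ is
injective on all of $\ell^1(J)$: if $\xi_u=0$ and $u\ne0$, the positive and
negative parts of $u$ have equal mass and normalise to distinct priors with the
same mixture. Let $\nu\in\Kc$, and take $s=\xi_v$ from
Lemma~\ref{lem:auxiliary}. For each $\eps\in(0,1)$, the lemma and completeness
give a prior $\lambda^\eps$ with $(1-\eps)\nu+\eps s=\xi_{\lambda^\eps}$. Hence
\[
\nu=\xi_u,\qquad u:=\frac{\lambda^\eps-\eps v}{1-\eps}\ \ge\ -\frac{\eps}{1-\eps}\,v .
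\]
By injectivity $u$ does not depend on $\eps$. Letting $\eps\to0$ gives $u\ge0$.
Its coordinates sum to one, so $\nu\in\Bc$ and (iii) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hereditary}]
All three statements hold for finite $J$, so take $J=\{1,2,\dots\}$.

\emph{(ii) and (iii) are equivalent.} By the Hahn--Banach theorem in
$L^1(\sigma+\nu)$, a source $\nu$ lies outside $\Kc(J\setminus F)$ iff some
bounded Borel $\phi$ has $\sup_{k\notin F}\E_{\mu_k}\phi<\E_\nu\phi$. An
increasing affine map brings the values of $\phi$ into $[0,1]$.

\emph{(ii) implies (i).} Subfamilies also have empty core, so by
Theorem~\ref{thm:complete} it suffices to show that $\Bc$ is closed. Let
$\xi_{\lambda^n}\to\nu$ in norm. Passing to a subsequence, $\lambda^n\to u$
coordinatewise, with $\|u\|\le1$. By dominated convergence,
$\lambda^n\wedge u\to u$ in $\ell^1$. Thus $v^n:=(\lambda^n-u)^+$ satisfies
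\[
v^n_k\to0\ \text{ for each }k,\qquad \|v^n\|\to1-\|u\|,\qquad
\xi_{v^n}\to\nu-\xi_u .
\]
These limits are unchanged if a fixed finite set of coordinates is deleted from
every $v^n$. So $\|u\|<1$ would place $(\nu-\xi_u)/(1-\|u\|)$ in $\Tc$. Hence
$\|u\|=1$ and $\nu=\xi_u$.

\emph{(i) implies (ii).} By Theorem~\ref{thm:complete}, $\Kc$ has the RNP and
$\Kc(J')=\Bc(J')$ for every nonempty $J'\subseteq J$. Suppose $\Tc\ne\emptyset$.
It is a closed convex subset of $\Kc$, so it has an extreme point $e$ by
Fact~\ref{fact:edgar}. The Banach space of continuous functions on $\Omega$ is
not a countable union of closed hyperplanes. So some continuous $\phi$ has
$\E_{\mu_k}\phi\ne\E_e\phi$ whenever $\mu_k\ne e$. The sets
\[
J_+:=\{k:\E_{\mu_k}\phi>\E_e\phi\},\qquad J_-:=\{k:\E_{\mu_k}\phi<\E_e\phi\}
\]
then cover $J$ except for at most one index.

Since $e\in\Tc$, there are mixtures $a_n+b_n\to e$ in norm, where $a_n$ and $b_n$
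are nonnegative combinations of members with indices above $n$ in $J_+$ and
$J_-$ respectively. The sequence $(a_n)$ is uniformly integrable, being
dominated by a sequence that converges in $L^1(\sigma)$. By the Dunford--Pettis
theorem, along a subsequence $a_n\to a$ and $b_n\to b$ weakly, with $a,b\ge0$ and
$a+b=e$. The masses converge too, and closed convex sets are weakly closed.
Therefore $a/\|a\|\in\Tc\cap\Kc(J_+)$ if $a\ne0$, and
$b/\|b\|\in\Tc\cap\Kc(J_-)$ if $b\ne0$.

As $e$ is extreme in $\Tc$, it equals one of these normalised measures. So $e$
lies in $\Bc(J_+)$ or in $\Bc(J_-)$. But every mixture over $J_+$ gives $\phi$ a
mean strictly above $\E_e\phi$, and every mixture over $J_-$ a mean strictly
below it. This is a contradiction.
\end{proof}

\section{Kraft constants and maximising priors}
\label{app:kraft}

\paragraph{Conventions.}
Extend $H$ to summable $w\ge0$ by $H(w):=\sum_{w_k>0}w_k\ell_k(w)$, which is
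homogeneous of degree one. Monotone convergence gives $H(w)=\sup_FH(w\one_F)$
over finite $F$, and exchanging suprema gives $C=\sup_FC(F)$. So
Fact~\ref{fact:finite} yields
\begin{equation}
\label{eq:supH}
\log C=\sup_\lambda H(\lambda),\qquad
H(w)\le\|w\|\log C(J')\ \text{ if $w$ is supported in }J' .
\end{equation}
For $a\in[0,\infty)^N$ let $\Phi(a):=\sum_ia_i\log(\sum_ja_j/a_i)$. Its $i$th
partial derivative is $\log(\sum_ja_j/a_i)\ge0$, so $\Phi$ is nondecreasing in
each coordinate. For weights $v^1,\dots,v^N$ with disjoint supports, splitting
the logarithm in $\ell_k$ gives the chain rule
\begin{equation}
\label{eq:chain}
H\Bigl(\sum_iv^i\Bigr)=\sum_iH(v^i)+\int\Phi(\xi_{v^1},\dots,\xi_{v^N})\,d\sigma .
\end{equation}
If $w$ is positive and every $\ell_k(w)$ is finite, then
$0<\sum_jw_jf_j<\infty$ almost everywhere. So the posterior
$\pi_w(k\mid\cdot):=w_kf_k/\sum_jw_jf_j$ is defined, and for every prior
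$\lambda$,
\begin{equation}
\label{eq:cross}
\sum_k\lambda_k\ell_k(w)
=H(\lambda)+\int\dl{\pi_\lambda(\cdot\mid\omega)}{\pi_w(\cdot\mid\omega)}\,\xi_\lambda(d\omega).
\end{equation}
Finally, $\ell_k(w)$ depends only on the weights in the component of $k$, since
$f_j=0$ holds $\mu_k$-almost surely when $\mu_j\perp\mu_k$.

\begin{lemma}[Maximisers equalise]
\label{lem:equalise}
Let $C<\infty$ and let $\lambda$ be maximising. Then $Z(\xi_\lambda)=C$,
$\ell_k(\lambda)=\log C$ on the support of $\lambda$, and that support is a union
of components.
\end{lemma}

\begin{proof}
By~\eqref{eq:mixture} and Jensen's inequality,
\[
C\ge Z(\xi_\lambda)\ge\sum_{\lambda_k>0}\lambda_k2^{\ell_k(\lambda)}\ge2^{H(\lambda)}=C .
\]
Equality throughout gives the first two claims. Suppose $j$ and $k$ are adjacent
with $\lambda_j=0<\lambda_k$, and let $e_j$ be the unit vector at $j$. For $t>0$,
\[
(1+t)\log C\ \ge\ H(\lambda+te_j)\ \ge\ \log C+t\,\E_{\mu_j}\log\Bigl(1+\frac{\lambda_kf_k}{tf_j}\Bigr).
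\]
Since $\mu_j(f_k>0)>0$, the expectation tends to infinity as $t\downarrow0$,
which is impossible.
\end{proof}

\begin{lemma}[Escaping weight becomes singular]
\label{lem:escape}
Let $C<\infty$ and $0\le\rho\in L^1(\sigma)$. If $v^n\ge0$, $\|v^n\|\le1$ and
$v^n\to0$ coordinatewise, then $\|\xi_{v^n}\wedge\rho\|\to0$.
\end{lemma}

\begin{proof}
Otherwise the norm exceeds some $2\eps>0$ infinitely often. Pass to a
subsequence and remove weight at most $\eps$ from each vector, so that the
supports become finite and pairwise disjoint. Then $g_i:=\xi_{v^i}\wedge\rho$ has
mass at least $\eps$. Put $g:=g_1+\dots+g_N$. We use~\eqref{eq:supH},
\eqref{eq:chain} and the monotonicity of $\Phi$, then $g_i\le\rho$, and then the
log-sum inequality:
\[
N\log C\ \ge\ \int\Phi(g_1,\dots,g_N)\,d\sigma\ \ge\ \int g\log\frac g\rho\,d\sigma
\ \ge\ \|g\|\log\frac{\|g\|}{\|\rho\|}.
\]
As $\|g\|\ge N\eps$, this gives $\log C\ge\eps\log(N\eps/\|\rho\|)$ for all large
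$N$, contradicting $C<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Write $h\sigma$ for the absolutely continuous part of $q$.

(i) For $\lambda_k>0$, the definition of $\lambda$ and~\eqref{eq:mixture} give
\[
\E_{\mu_k}\log\frac{\xi_\lambda}h=R(q;\mu_k)-R(\xi_\lambda;\mu_k)=\ell_k(\lambda)-\log Z(q).
\]
Average over $\lambda$. The negative part of $\log(\xi_\lambda/h)$ is
$\xi_\lambda$-integrable, so the left sides average to $\dl{\xi_\lambda}q$.

(ii) By~\eqref{eq:supH} and~\eqref{eq:cross}, $\sup_k\ell_k(w)\ge\log C$ for
every positive $w$. It remains to attain this bound when $C<\infty$. Weights can
be chosen separately on each component, so assume the graph is connected. Exhaust
$J$ by increasing finite connected sets $F_n$ containing a fixed index $k_0$.
Take a maximising prior of $F_n$ (Fact~\ref{fact:finite}). By
Lemma~\ref{lem:equalise} it is positive on $F_n$, and we rescale it to a vector
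$w^n$ with $w^n_{k_0}=1$. For adjacent $j,k\in F_n$,
\[
\E_{\mu_k}\log\Bigl(1+\frac{w^n_jf_j}{w^n_kf_k}\Bigr)\le\ell_k(w^n)=\log C(F_n)\le\log C .
\]
Since $\mu_k(f_j>0)>0$, this bounds $w^n_j/w^n_k$ independently of $n$, and the
reciprocal is bounded by symmetry. Following a path from $k_0$, each coordinate
of $w^n$ eventually stays in a compact subset of $(0,\infty)$. So a subsequence
converges coordinatewise to a positive vector $w$. Fatou's lemma, for the sum and
then for the expectation, gives $\ell_k(w)\le\log C$ for every $k$.

(iii) Jensen's inequality gives $2^{-R(q;\mu_k)/2}\le\int\sqrt{hf_k}\,d\sigma$.
The Gram matrix of the vectors $\sqrt{f_k}$ in $L^2(\sigma)$ is $B$, so
\[
Z(q)\le\sum_k\bigl\langle\sqrt h,\sqrt{f_k}\bigr\rangle^2
\le\|B\|_{\mathrm{op}}\int h\,d\sigma\le\|B\|_{\mathrm{op}} .
\]
The second bound is Schur's test for a symmetric nonnegative matrix.

(iv) If $\nu\in\Tc$, there are priors $\lambda^n\to0$ coordinatewise with
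$\xi_{\lambda^n}\to\nu$ in norm. Then $\|\xi_{\lambda^n}\wedge\nu\|\to1$,
contradicting Lemma~\ref{lem:escape}. Now apply Theorems~\ref{thm:hereditary}
and~\ref{thm:frontier}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximisers}]
(i) If $Z(q)=C$, the ledger gives
$\log C\ge H(\lambda)=\log C+\dl{\xi_\lambda}q$. So $q=\xi_\lambda$ and $\lambda$
is maximising. The converse is in Lemma~\ref{lem:equalise}. Summing over
components,
\[
H(\lambda)=\sum_{J'}H(\lambda\one_{J'})\le\sum_{J'}\|\lambda\one_{J'}\|\log C(J')\le\log C ,
\]
and the second claim describes the case of equality.

(ii) A maximising $\lambda$ has full support by Lemma~\ref{lem:equalise}. The
left side of~\eqref{eq:cross} is at most $\log C=H(\lambda)$, so
$\pi_\lambda=\pi_w$ holds $\sigma$-almost everywhere. For adjacent $j,k$ the set
$\{f_jf_k>0\}$ has positive measure, and therefore
$\lambda_j/\lambda_k=w_j/w_k$. By connectedness $w$ is a multiple of $\lambda$.
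So $w$ is summable, $\lambda=w/\|w\|$, and $\ell_k(w)=\log C$ for all $k$.
Conversely, these conditions on $w$ give $H(w/\|w\|)=\log C$.

(iii) Let $C_*:=\inf_FC(J\setminus F)<C$, the infimum being over finite sets.
Choose priors with $H(\lambda^n)\to\log C$ and $\lambda^n\to u$ coordinatewise.
Fix a finite $F$, and let $a_n$ and $b_n$ be the parts of $\xi_{\lambda^n}$ coming
from $F$ and from $J\setminus F$. The standard bound $2\sqrt{p(1-p)}$ on binary
entropy says that $\Phi(a,b)\le2\sqrt{ab}$. Since $\|a_n\vee b_n\|\le1$, the
Cauchy--Schwarz inequality gives
$\int\Phi(a_n,b_n)\,d\sigma\le2\|a_n\wedge b_n\|^{1/2}$.
By~\eqref{eq:chain} and~\eqref{eq:supH},
\[
H(\lambda^n)\le H(\lambda^n\one_F)+\bigl(1-\|\lambda^n\one_F\|\bigr)\log C(J\setminus F)
+2\|a_n\wedge b_n\|^{1/2}.
\]
Put $v^n:=(\lambda^n-u)^+$. Then $a_n\le\sum_{k\in F}\mu_k$ and
$b_n\le\xi_{u\one_{J\setminus F}}+\xi_{v^n}$. So Lemma~\ref{lem:escape} gives
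$\limsup_n\|a_n\wedge b_n\|\le\|u\one_{J\setminus F}\|$. Also
$H(\lambda^n\one_F)\to H(u\one_F)\le H(u)$ by Fact~\ref{fact:finite} and
homogeneity. Letting $n\to\infty$ and then $F\uparrow J$,
\[
\log C\ \le\ H(u)+(1-\|u\|)\log C_*\ \le\ \|u\|\log C+(1-\|u\|)\log C_* .
\]
As $C_*<C$, this forces $\|u\|=1$ and $H(u)=\log C$.
\end{proof}

\section{Related work and provenance}
\label{app:provenance}

In the table, ``new'' means that we know of no earlier statement.

\begin{center}\small
\begin{tabular}{p{3.3cm}p{7.2cm}p{3.1cm}}
\hline
\textbf{Result} & \textbf{Antecedents} & \textbf{Role}\\
\hline
Theorem~\ref{thm:frontier} & finite case~\cite{wald,ouz}; information
projection~\cite{csiszar,topsoe}; admissibility through limits of Bayes
rules~\cite{stein,komaki} & short consequence of known results\\
Corollary~\ref{cor:conditioning} & weakness of Pareto-optimality for
agents~\cite{leike} & new, elementary\\
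Theorem~\ref{thm:obstruction}, Corollary~\ref{cor:computable} & question
in~\cite{hutter}; see ``Geometry'' & new\\
Theorems~\ref{thm:complete}, \ref{thm:hereditary} & singular case~\cite{ouz};
the step from (iv) to (iii) in Theorem~\ref{thm:complete} is Edgar's theorem &
new\\
Theorems~\ref{thm:kraft}, \ref{thm:maximisers} & finite
families~\cite{ouz,nedic}; see ``Kraft constants'' & extended to countable
families\\
\hline
\end{tabular}
\end{center}

\paragraph{Geometry.}
Passing from an $L^1$-valued martingale to a random measure is a classical device
in the study of operators on $L^1$~\cite{kalton}. Convex sets without the RNP,
including subsets of the positive cone of $L^1$, are studied by Argyros and
Deliyanni~\cite{argyros}. What is added here is the incompatibility with
countable mixtures (Lemma~\ref{lem:baire}) and the passage to Pareto-optimality
(Lemma~\ref{lem:auxiliary}). Wood, Sunehag and Hutter~\cite{wood} construct a
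universally dominant semimeasure that is not a universal mixture. Their example
is itself lower semicomputable and their result does not concern optimality, so
it does not give Corollary~\ref{cor:computable}.

\paragraph{Kraft constants.}
For finite families, the ledger and the identity $\log C=\max H$ are due to
Ozelim, Uthamacumaran and Zenil~\cite{ouz}. For a finite channel, $\max H$ is the
commitment capacity of Winter, Nascimento and Imai~\cite{winter}. Nedi\'c et
al.~\cite{nedic} study its connected components and the support and uniqueness
of its optimisers, and we claim no novelty for those features in the finite case.
The minimising weights in Theorem~\ref{thm:kraft}(ii) are analogues of
subinvariant vectors of infinite nonnegative matrices~\cite{verejones}. The proof
of Theorem~\ref{thm:maximisers}(iii) follows the concentration--compactness
pattern~\cite{lions}, with Lemma~\ref{lem:escape} supplying the decoupling.

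\end{document}
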